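# Worst-Case Limits of Robust Multi-Task Feature Learning under Orthonormal Designs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust multi-task feature learning (rMTFL) fits a weight matrix as a row-sparse part plus a column-sparse part, and reports the nonzero columns of the second part as outlier tasks. Under orthonormal designs, either penalty alone is solved by one shrinkage step and has a short, nested regularization path. We show that their combination loses both properties.

For every $m\ge2$, we construct one data set with $m$ tasks, $m+1$ features and identity designs on which each of the $2^m$ subsets of tasks is the reported outlier set for some choice of the two regularization parameters. The example is nearly extremal. Among parameters with a unique solution, no orthonormal data set of this size has more than $(3m+4)2^m$ joint patterns of features and outliers, and exponentially small nonzero columns are necessary to produce every outlier set. The same construction shows that, for binary-encoded data with identity designs, the best hold-out error is NP-hard to approximate within any constant factor. Finally, the $O(1/k^2)$ convergence rate of the rMTFL algorithm is optimal, already for identity designs, among deterministic algorithms that aggregate along rows, columns and the whole matrix without using indices.

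**Keywords:** Multi-task learning, outlier tasks detection, regularization path, lower bounds

## 1. INTRODUCTION

Multi-task feature learning selects features jointly for several tasks. Since some tasks may not use the common features, Gong, Ye and Zhang [6] proposed rMTFL. It writes the weight matrix as $P+Q$, with one group Lasso penalty on the rows of $P$ and another on the columns of $Q$. They solve the problem by an accelerated gradient method with an $O(1/k^2)$ guarantee, read the outlier tasks from $Q$, and choose the two penalty weights by cross validation.

There is reason to hope for much more when the designs are well behaved. Under orthonormal designs, the Lasso and the group Lasso reduce to soft thresholding, and all their supports can be listed by sorting. The known exponential paths [9] and hardness of tuning [12] for the Lasso therefore depend on the design matrix. One may ask whether rMTFL likewise admits faster convergence, a short list of candidate outlier sets, or efficient optimal tuning.

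In this paper, we give worst-case lower bounds for all three questions, using identity designs throughout. Our main contributions are:

(1) We construct a data set with $m+1$ features on which tuning produces all $2^m$ outlier sets. Over parameters with a unique solution, the number of sparsity patterns is optimal up to a factor $O(m)$. The nonzero columns have norm at least $2^{-O(m\log m)}$, and relative norms as small as $2^{-\Omega(m)}$ cannot be avoided.

(2) We prove that the best hold-out error is NP-hard to approximate, even with four validation examples. The reduction uses numbers with polynomially many bits, so it does not exclude additive approximation by grid search.

(3) We prove an $\Omega(1/k^2)$ lower bound for deterministic, index-free row and column algorithms. This class contains the algorithm of [6] started at zero.

**Organization:** Section 2 states the formulation. Section 3 treats convergence, and Section 4 treats sparsity patterns and tuning. Section 5 discusses related work and Section 6 concludes. All proofs are in the Appendix.

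**Notations:** We write $\mathbf x^j$ and $\mathbf x_i$ for row $j$ and column $i$ of $X$, and $\mathbb N_m=\{1,\dots,m\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector, or the largest absolute row sum of a matrix. The all-ones vector is $\mathbf 1$. The operations $s_+=\max(s,0)$, $s_-=\max(-s,0)$, $\wedge$ (minimum) and $\vee$ (maximum) act entrywise.

## 2. THE FORMULATION

There are $m$ tasks, with data matrices $X_i\in\mathbb R^{d\times n}$ and responses $\tilde{\mathbf y}_i\in\mathbb R^n$. The designs are *orthonormal* if $X_iX_i^T=I$ for all $i$, which implies the normalization used in [6]. Let $Y\in\mathbb R^{d\times m}$ have columns $X_i\tilde{\mathbf y}_i$. After dropping a constant and rescaling the objective and the parameters by $mn/2$, rMTFL minimizes

$$F_\lambda(P,Q)=\frac12\|P+Q-Y\|_F^2+\lambda_1\sum_j\|\mathbf p^j\|+\lambda_2\sum_i\|\mathbf q_i\|. \tag{1}$$

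Every matrix $Y$ arises in this way with $X_i=I$. We call $\lambda=(\lambda_1,\lambda_2)\in(0,\infty)^2$ a *tuning*. For a minimizer $(\hat P,\hat Q)$, the selected features and outlier tasks are

$$\mathcal S(\lambda)=\{j:\hat{\mathbf p}^j\ne\mathbf 0\},\qquad \mathcal O(\lambda)=\{i:\hat{\mathbf q}_i\ne\mathbf 0\}.$$

The fitted matrix $\hat W(\lambda)=\hat P+\hat Q$ is always unique, since the loss is strictly convex in $P+Q$.

## 3. OPTIMIZATION ALGORITHMS

A *row and column algorithm* keeps a state, from an arbitrary set, at each entry $(j,i)$. The initial state is $y_{ji}$. In each round, the new state of an entry is a function of its old state and of three multisets: the states in its row, the states in its column, and all states. This function is the same for all entries. It may depend on the round, the dimensions and $\lambda$, and is otherwise unrestricted. The output $(p_{ji},q_{ji})$ is a common function of the final state.

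This model allows row and column shrinkage, momentum, line search and restarts. It excludes randomization and procedures that use row or column indices, such as Gaussian elimination.

The gradient of the loss in Eq. (1) is 2-Lipschitz. Started at zero with step size $1/2$, the accelerated gradient method uses one round per iteration. By [3, Theorem 4.4], its objective error after $k$ iterations is at most $4(\|\hat P\|_F^2+\|\hat Q\|_F^2)/(k+1)^2$. Only the constant can be improved.

**THEOREM 1.** *For every $k\ge1$, there is a matrix $Y$ with $d=m=4k+4$ and entries in $[0,2]$ such that Eq. (1) with $\lambda_1=\lambda_2=\sqrt2$ has a unique minimizer, and the output of every $k$-round row and column algorithm satisfies*

$$F_\lambda(P,Q)-F_\lambda(\hat P,\hat Q)\ge\frac{\|\hat P\|_F^2+\|\hat Q\|_F^2}{400(k+1)^2}.$$

If either component is removed from Eq. (1), a single round gives the exact solution.

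## 4. THEORETICAL ANALYSIS

### 4.1 Basic Assumption

We call a tuning *regular* if Eq. (1) has a unique minimizer, and we count sparsity patterns only at regular tunings. By Lemma 1, all tunings outside finitely many rays are regular. Theorem 4 concerns only $\hat W$ and needs no such restriction.

### 4.2 Theoretical Bounds

A standard lattice argument (Lemma 2) shows that the outlier sets are nested when $\lambda_1$, $\lambda_2$ or $\lambda_2/\lambda_1$ is held fixed. Each such line therefore contains at most $m+1$ outlier sets. Our main result shows that the whole plane can contain all of them.

**THEOREM 2.** *There is an absolute constant $C$ such that for every $m\ge2$ there is a matrix $Y\in\mathbb Q^{(m+1)\times m}$, with column norms at most 3 and entries of $O(m\log m)$ bits, having the following property. For every $\mathcal A\subseteq\mathbb N_m$, there is a nonempty open set of regular tunings on which*

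$$\mathcal O(\lambda)=\mathcal A\qquad\text{and}\qquad \|\hat{\mathbf q}_i\|\ge m^{-Cm}\ \text{ for all } i\in\mathcal A.$$

Thus any method that lists the outlier sets of rMTFL needs exponential time in the worst case. By transposition, the same statement holds for feature sets.

The example also survives noise when the signal is strong enough. The proof shows that its outlier sets persist under small perturbations of $Y$, and Eq. (1) is homogeneous in $(Y,\lambda)$. So if the true weight matrix is $tY$ and the Gaussian noise level is fixed, all $2^m$ sets occur with probability tending to one as $t\to\infty$. They occur at tunings that satisfy the lower bound in [6, Eq. (16)]. This does not contradict the recovery statement in [6, Theorem 3], which thresholds the columns of $\hat Q$.

Next we show that Theorem 2 is nearly best possible. Call a regular tuning *$\tau$-separated* if every nonzero column of $\hat Q$ has norm at least $\tau>0$.

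**THEOREM 3.** *Let $Y\in\mathbb R^{d\times m}$ and $B=\max_i\|\mathbf y_i\|$.*

*(a) The regular tunings produce at most $(m+1)2^d+(d+1)2^m$ pairs $(\mathcal S,\mathcal O)$.*

*(b) The $\tau$-separated tunings produce at most $1+m\lceil B/\tau\rceil$ outlier sets.*

For $d=m+1$, the largest possible number of pairs is therefore between $2^m$ and $(3m+4)2^m$. This is about the square root of the $2^{d+m}$ conceivable pairs. Part (b) shows that producing all outlier sets requires $\tau/B=O(m2^{-m})$.

Finally, we consider the choice of a tuning. A validation example $(i,\mathbf x,y)$ consists of a task, a feature vector and a response. The hold-out error $\mathrm{Err}(\lambda)$ is the sum of $(\mathbf x^T\hat{\mathbf w}_i(\lambda)-y)^2$ over the validation examples.

**THEOREM 4.** *Given a rational matrix $Y$ with $m$ columns and four rational validation examples, all encoded in binary, it is NP-hard to distinguish*

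$$\inf_\lambda\mathrm{Err}(\lambda)\le2^{-m}\qquad\text{from}\qquad\inf_\lambda\mathrm{Err}(\lambda)\ge1/9.$$

*In particular, the infimum is NP-hard to approximate within any constant factor.*

### 4.3 Idea of the Construction

We work near a tuning at which every task is about to become an outlier. To first order, the optimality conditions form a linear complementarity problem. All interactions between tasks in this problem have the same sign, which is the main obstacle to producing many patterns.

We choose the interactions to be a large term common to all pairs of tasks, plus small terms of arbitrary sign. The common term shifts every task by the same amount, so one parameter can cancel it. The other parameter remains free as an input. Placing task $k$ at scale $\varepsilon^k$ then makes the remaining interactions nearly triangular. The tasks behave as the units of any prescribed feed-forward network with activation $s_+$ and one input (Lemma 4). Theorems 2 and 4 follow by choosing the network.

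## 5. RELATED WORK

Our results differ from earlier work in the following respects.

(1) Gärtner, Jaggi and Maria [5] construct exponentially long paths for support vector machines, and Mairal and Yu [9] do so for the Lasso. These constructions choose the input vectors. In Theorem 2 the designs and the groups are fixed, and only the responses are chosen. Grasmair, Klock and Naumova [7] compute the tiling of a two-parameter plane by supports for a different decomposition. Theorem 2 limits any analogous method for rMTFL.

(2) The closest precedent for Theorem 2, and the one that suggested it, is due to Allman, Lo and McCormick [1]. They show that monotone minimum cut problems with two parameters can have exponentially many optimal cuts, although the cuts are nested for one parameter. There, one may choose how strongly each parameter acts on each terminal arc. In rMTFL each parameter acts equally on all of its groups.

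(3) Sharma [12] proves that the Lasso validation error admits no finite-factor approximation unless P = NP. For orthonormal designs that problem is easy, because the error is piecewise quadratic with linearly many known pieces. Sugishita and Carvalho [13] prove hardness of bilevel linear programming with one upper-level variable, which encodes many bits. We use such an encoding too, through the iterated tent map familiar from [14]. The new step is to realize it inside Eq. (1).

(4) Theorem 1 combines a chain in the style of Nesterov [10] with a symmetry argument of the kind used for anonymous networks [2]. The chain lies in the overlap of the two penalties, while the loss separates over entries. Lemma 1 specializes the variational description of the latent group Lasso [11], and Lemma 2 uses the method of Topkis [16].

Statistical limits for multi-task learning with outlier tasks are studied in [4, 15]. Those results concern estimation error and are complementary to ours.

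## 6. CONCLUSIONS

Orthonormal designs do not make rMTFL behave like its two constituent penalties. Its two parameters can select every set of outlier tasks, approximating the best hold-out error is NP-hard, and no row and column algorithm improves its worst-case convergence rate. The first phenomenon requires very small nonzero columns, as Theorem 3(b) shows. It remains open whether $m^{-Cm}$ in Theorem 2 can be replaced by $C^{-m}$.

## 7. REFERENCES

[1] M. Allman, V. Lo, and S. T. McCormick. Complexity of source-sink monotone 2-parameter min cut. *Operations Research Letters*, 2022.

[2] D. Angluin. Local and global properties in networks of processors. In *STOC*, 1980.

[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2009.

[4] Y. Duan and K. Wang. Adaptive and robust multi-task learning. *The Annals of Statistics*, 2023.

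[5] B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. arXiv:0903.4817.

[6] P. Gong, J. Ye, and C. Zhang. Robust multi-task feature learning. In *SIGKDD*, 2012.

[7] M. Grasmair, T. Klock, and V. Naumova. Adaptive multi-penalty regularization based on a generalized Lasso path. arXiv:1710.03971.

[8] R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[9] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In *ICML*, 2012.

[10] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Springer, 2004.

[11] G. Obozinski, L. Jacob, and J.-P. Vert. Group Lasso with overlaps: the latent group Lasso approach. arXiv:1110.0413.

[12] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

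[13] N. Sugishita and M. Carvalho. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126.

[14] M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

[15] Y. Tian, M. Li, and M. Avella Medina. Contaminated multi-task learning with heterogeneity: fundamental limits and optimal algorithms. arXiv:2607.02681.

[16] D. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

## APPENDIX

We establish four lemmas and then prove the theorems. For *multipliers* $\mathbf a\ge0$ and $\mathbf b\ge0$, define

$$z_{ji}=\frac{y_{ji}}{1+a_j+b_i},\qquad \Psi(\mathbf a,\mathbf b)=\sum_{j,i}\frac{y_{ji}^2}{1+a_j+b_i}+\lambda_1^2\sum_ja_j+\lambda_2^2\sum_ib_i.$$

The function $\Psi$ is convex. Its partial derivatives are the row *slacks* $\lambda_1^2-\|\mathbf z^j\|^2$ and the column slacks $\ell_i=\lambda_2^2-\|\mathbf z_i\|^2$. Thus $(\mathbf a,\mathbf b)$ minimizes $\Psi$ exactly when all slacks are nonnegative and every positive multiplier has zero slack.

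**LEMMA 1.** *(a) The minimizers of Eq. (1) are exactly the pairs with $\mathbf p^j=a_j\mathbf z^j$ and $\mathbf q_i=b_i\mathbf z_i$, where $(\mathbf a,\mathbf b)$ minimizes $\Psi$. They satisfy $Z=Y-\hat W$, $\|\mathbf p^j\|=\lambda_1a_j$ and $\|\mathbf q_i\|=\lambda_2b_i$.*

*(b) Join row $j$ to column $i$ whenever $y_{ji}\neq0$. If every connected component contains a positive slack at a minimizer, then $\lambda$ is regular. This condition holds outside finitely many rays.*

PROOF. Put $Z=Y-P-Q$. Optimality in Eq. (1) means that $\|\mathbf z^j\|\le\lambda_1$, with $\mathbf z^j=\lambda_1\mathbf p^j/\|\mathbf p^j\|$ if $\mathbf p^j\ne\mathbf 0$, and similarly for columns. With $a_j=\|\mathbf p^j\|/\lambda_1$ and $b_i=\|\mathbf q_i\|/\lambda_2$, these conditions give $y_{ji}=(1+a_j+b_i)z_{ji}$ and the optimality conditions for $\Psi$. The steps are reversible, which proves (a).

Since $Z$ is unique, so are the slacks and the sums $a_j+b_i$ on edges. A positive slack forces one multiplier to vanish and hence determines all multipliers in its component. A component with $s$ rows, $t$ columns and no positive slack has $s,t\ge1$ and $s\lambda_1^2=t\lambda_2^2$. This proves (b). □

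**LEMMA 2.** *Let $\lambda,\lambda'$ be regular, with $\rho=\lambda_2/\lambda_1\le\rho'=\lambda_2'/\lambda_1'$. Then for all $i$ and $j$,*

$$\|\hat{\mathbf q}_i(\lambda')\|\le\|\hat{\mathbf q}_i(\lambda)\|+(\lambda_2-\lambda_2')_+,\qquad \|\hat{\mathbf p}^j(\lambda)\|\le\|\hat{\mathbf p}^j(\lambda')\|+(\lambda_1'-\lambda_1)_+.$$

PROOF. Substitute $\alpha_j=\lambda_2(1+a_j)$ and $\beta_i=\lambda_2b_i$. Up to a constant, $\Psi/\lambda_2$ becomes

$$G_\rho(\boldsymbol\alpha,\boldsymbol\beta)=\sum_{j,i}\frac{y_{ji}^2}{\alpha_j+\beta_i}+\rho^{-2}\sum_j\alpha_j+\sum_i\beta_i,$$

to be minimized over $\boldsymbol\alpha\ge\lambda_2$, $\boldsymbol\beta\ge0$. Let $h=(\lambda_2-\lambda_2')_+$. Subtracting $h$ from every $\alpha_j$ and adding it to every $\beta_i$ changes $G_\rho$ by a constant. Hence the unique minimizer $(\boldsymbol\alpha,\boldsymbol\beta)$ over $\boldsymbol\alpha\ge\lambda_2-h$, $\boldsymbol\beta\ge h$ has $\beta_i=\|\hat{\mathbf q}_i(\lambda)\|+h$.

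Let $(\boldsymbol\alpha',\boldsymbol\beta')$ be the minimizer for $\lambda'$. Convexity of $1/t$ and $\rho\le\rho'$ give, term by term,

$$G_\rho(\boldsymbol\alpha\wedge\boldsymbol\alpha',\boldsymbol\beta\vee\boldsymbol\beta')+G_{\rho'}(\boldsymbol\alpha\vee\boldsymbol\alpha',\boldsymbol\beta\wedge\boldsymbol\beta')\le G_\rho(\boldsymbol\alpha,\boldsymbol\beta)+G_{\rho'}(\boldsymbol\alpha',\boldsymbol\beta').$$

Both points on the left are feasible for their problems, because $\lambda_2-h\le\lambda_2'$. Both are therefore optimal, and uniqueness gives $\boldsymbol\beta'\le\boldsymbol\beta$. The second inequality follows by transposing $Y$. □

In the next two lemmas, $m\ge2$, the rows of $Y$ are indexed by $0,\dots,m$, and

$$\mu=1+\frac1{4m},\qquad r_1=\lambda_1^2-1,\qquad r_2=\lambda_2^2-\mu^2.$$

**LEMMA 3.** *There is an absolute integer $K\ge1$ with the following property. Let $U\in\mathbb R^{m\times m}$ have row sums 1 and entries at least $1/(4m)$. Suppose that $\boldsymbol\sigma=U^T\mathbf 1$ satisfies $\|\boldsymbol\sigma-\mathbf 1\|_\infty\le1/(4m)$, and put*

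$$\boldsymbol\gamma=\mu^2\mathbf 1-\boldsymbol\sigma,\qquad M=\mathrm{diag}(\boldsymbol\sigma+2\boldsymbol\gamma)-U^TU.$$

*Let $|r_1|,|r_2|,\|\mathbf f\|_\infty\le\omega\le m^{-K}$, and suppose that for $j,i\in\mathbb N_m$,*

$$|y_{ji}^2-4u_{ji}|\le\omega^2,\qquad|y_{0i}^2-\gamma_i-f_i|\le\omega^2. \tag{2}$$

*Then the columns of $Y$ have norm at most 3, $\lambda$ is regular, and the optimal multipliers have $a_0=0$. The system*

$$\tilde{\boldsymbol\ell}=M\tilde{\mathbf b}-\mathbf f-r_1\boldsymbol\sigma+r_2\mathbf 1,\qquad\tilde{\mathbf b},\tilde{\boldsymbol\ell}\ge0,\qquad\tilde{\mathbf b}^T\tilde{\boldsymbol\ell}=0 \tag{3}$$

*has a unique solution, and*

$$\|\tilde{\mathbf b}\|_\infty\le m^K\omega,\qquad \|\mathbf b-\tilde{\mathbf b}\|_\infty+\|\boldsymbol\ell-\tilde{\boldsymbol\ell}\|_\infty\le m^K\omega^2.$$

PROOF. Below, "poly" denotes a bound $m^{O(1)}$ with an absolute exponent, and $K$ is chosen large enough at the end. We have $1/(4m)\le\gamma_i\le1/m$ and $\sum_i\gamma_i=m(\mu^2-1)\le9/16$.

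By Jensen's inequality, $U^TU\preceq\mathrm{diag}(\boldsymbol\sigma)$, so $M\succeq I/(2m)$. Eq. (3) is thus the optimality system of a strongly convex quadratic program and has a unique solution. Multiplying its first equation by $\tilde{\mathbf b}^T$ gives $\|\tilde{\mathbf b}\|\le\mathrm{poly}\cdot\omega$.

Let $\Psi_0$ be $\Psi$ restricted to $a_0=0$. Put $\tilde{\mathbf a}=(1-r_1)\mathbf 1-U\tilde{\mathbf b}$ and $\tilde{\boldsymbol\xi}=(\tilde{\mathbf a},\tilde{\mathbf b})\in[0,2]^{2m}$. We use the expansions $4/(2+t)^2=1-t+O(t^2)$ and $1/(1+t)^2=1-2t+O(t^2)$. At $\tilde{\boldsymbol\xi}$, up to errors $\mathrm{poly}\cdot\omega^2$,

$$\|\mathbf z^j\|^2=1-(\tilde a_j-1)-(U\tilde{\mathbf b})_j=1+r_1\quad(j\ge1),$$

$$\|\mathbf z_i\|^2=\sigma_i+r_1\sigma_i+(U^TU\tilde{\mathbf b})_i-\sigma_i\tilde b_i+\gamma_i+f_i-2\gamma_i\tilde b_i.$$

Therefore $\nabla\Psi_0(\tilde{\boldsymbol\xi})=(\mathbf 0,\tilde{\boldsymbol\ell})+\mathbf e$ with $\|\mathbf e\|\le\mathrm{poly}\cdot\omega^2$.

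Let $\boldsymbol\xi=(\mathbf a,\mathbf b)$ minimize $\Psi_0$. All rows and columns of $Y$ have squared norm at most 6, and $\lambda_1^2,\lambda_2^2\ge2/3$. If $a_j>0$, then $\lambda_1=\|\mathbf z^j\|\le\|\mathbf y^j\|/(1+a_j)$, so $a_j\le2$. Likewise $b_i\le2$.

Every $y_{ji}^2$ is at least $1/(5m)$. On $[0,2]^{2m}$, the Hessian form of $\Psi_0$ in a direction $(\boldsymbol\alpha,\boldsymbol\beta)$ is therefore at least

$$\frac{2}{625m}\Big(\sum_i\beta_i^2+\sum_{j,i\ge1}(\alpha_j+\beta_i)^2\Big)\ge\frac{\|\boldsymbol\alpha\|^2+\|\boldsymbol\beta\|^2}{\mathrm{poly}}.$$

The Hessian also has norm at most poly on this box. Optimality gives $\langle\nabla\Psi_0(\boldsymbol\xi),\tilde{\boldsymbol\xi}-\boldsymbol\xi\rangle\ge0$, and Eq. (3) gives $\tilde{\boldsymbol\ell}^T(\tilde{\mathbf b}-\mathbf b)\le0$. Hence

$$\|\tilde{\boldsymbol\xi}-\boldsymbol\xi\|^2/\mathrm{poly}\le\langle\nabla\Psi_0(\tilde{\boldsymbol\xi})-\nabla\Psi_0(\boldsymbol\xi),\tilde{\boldsymbol\xi}-\boldsymbol\xi\rangle\le\langle\mathbf e,\tilde{\boldsymbol\xi}-\boldsymbol\xi\rangle.$$

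The errors in the multipliers and the slacks are thus at most $\mathrm{poly}\cdot\omega^2$.

Finally, $\|\mathbf z^0\|^2\le9/16+2m\omega<\lambda_1^2$, so row 0 has positive slack. Hence $\boldsymbol\xi$ with $a_0=0$ minimizes $\Psi$, and Lemma 1(b) gives regularity. □

**LEMMA 4.** *Let $T\in\mathbb Q^{m\times m}$ be strictly lower triangular and let $\mathbf g,\mathbf h\in\mathbb Q^m$. Let $\Lambda,R\ge1$ and $0<\eta\le1/(100m)$ be rational, with $|t_{kj}|\le\Lambda^{k-j}$ for $k>j$ and $|g_k|,|h_k|\le\Lambda^k$. Put*

$$\varepsilon=\frac\eta\Lambda,\qquad\delta=\frac{\eta\varepsilon^m}{2m^KR^2},\qquad\kappa=2\mu^2-\frac54.$$

*There exist a matrix $\Delta$ with $\|\Delta\|_\infty\le8\eta$ and a positive matrix $Y$ with the properties below. The matrix $Y$ is computable in polynomial time, has column norms at most 3, and has entries of $O(\log(1/\delta))$ bits. Define $\hat s_k=(\kappa b_k-\ell_k)/(\delta\varepsilon^k)$ from the optimal multipliers and slacks, and consider the equation*

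$$\mathbf s=\mathbf h+x\mathbf g+(T+\Delta)\mathbf s_++\theta\,(\varepsilon^{m-1},\dots,\varepsilon,1)^T. \tag{4}$$

*(a) If $|r_1|,|r_2|\le R\delta$, then $\lambda$ is regular, $a_0=0$ and $\|\mathbf b\|_\infty\le\eta$. Moreover, Eq. (4) has a solution $(\mathbf s,x,\theta)$ with $|x|\le2m^KR$ and $\|\hat{\mathbf s}-\mathbf s\|_\infty\le\eta$.*

*(b) If $(\mathbf s,x,0)$ solves Eq. (4) and $R':=2(|x|+\|\mathbf s\|_\infty)\le R$, then some tuning satisfies $|r_1|,|r_2|\le R'\delta$ and $\|\hat{\mathbf s}-\mathbf s\|_\infty\le\eta$.*

By complementarity, $\kappa b_k=\delta\varepsilon^k(\hat s_k)_+$. So task $k$ is an outlier exactly when $\hat s_k>0$.

PROOF. *Construction.* Note that $3/4\le\kappa\le1.3$. Let $D=\mathrm{diag}(\varepsilon,\dots,\varepsilon^m)$. Let $E$ be the symmetric matrix with zero row sums and $e_{kj}=\varepsilon^{k-j}t_{kj}$ for $k>j$. Then $\|E\|_\infty\le4\eta/(1-\eta)\le5\eta$. Let $\nu$ be the mean of the entries of $D\mathbf g$, and put $\mathbf v=D\mathbf g-\nu\mathbf 1$. Then $|\nu|\le\eta$ and $\|\mathbf v\|_\infty\le2\eta$. Define

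$$\boldsymbol\sigma=\mathbf 1+\mathbf v,\qquad V=\tfrac12(I+4\kappa E)^{1/2},\qquad U=V-\frac{\mathbf 1\mathbf 1^T}{2m}+\frac{\mathbf 1\boldsymbol\sigma^T}{m}.$$

The square root is given by the binomial series, since $\|4\kappa E\|_\infty\le26\eta\le0.13$. The series shows that $V$ is symmetric, $V\mathbf 1=\mathbf 1/2$ and $\|V-I/2\|_\infty\le13\eta$.

Thus $U$ has row sums 1, column sums $\boldsymbol\sigma$, and entries at least $1/(2m)-14\eta\ge1/(4m)$. Take $\mathbf f=\delta D\mathbf h$ and $\omega=R\delta$. Choose a positive dyadic $Y$ satisfying Eq. (2) with tolerance $\delta^2$. Truncating the series and rounding square roots does this in polynomial time with $O(\log(1/\delta))$ bits per entry. All hypotheses of Lemma 3 on $U$, $\mathbf f$ and $Y$ hold.

*Change of variables.* The matrix $V-\mathbf 1\mathbf 1^T/(2m)$ is symmetric and annihilates $\mathbf 1$. Therefore

$$U^TU=\frac I4+\kappa E-\frac{\mathbf 1\mathbf 1^T}{4m}+\frac{\boldsymbol\sigma\boldsymbol\sigma^T}m,$$

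and so

$$M=N+\frac{\mathbf 1\mathbf 1^T}{4m}-\frac{\boldsymbol\sigma\boldsymbol\sigma^T}m,\qquad N=\kappa(I-E)-\mathrm{diag}(\mathbf v).$$

The strictly lower part of $D^{-1}ED$ is $T$. Its other entries are no larger in absolute value than those of $E$. Hence $D^{-1}ND=\kappa(I-T-\Delta)$ with $\|\Delta\|_\infty\le5\eta+2\eta/\kappa\le8\eta$.

We absorb the two rank-one terms of $M$ into the two parameters by setting

$$\delta x=r_1+\frac{\boldsymbol\sigma^T\tilde{\mathbf b}}m,\qquad\delta\varepsilon^m\theta=(1-\nu)\delta x-r_2-\frac{\mathbf 1^T\tilde{\mathbf b}}{4m}. \tag{5}$$

Since $\boldsymbol\sigma=(1-\nu)\mathbf 1+D\mathbf g$, the first equation in Eq. (3) becomes

$$\tilde{\boldsymbol\ell}=N\tilde{\mathbf b}-\delta D(\mathbf h+x\mathbf g)-\delta\varepsilon^m\theta\mathbf 1.$$

The other conditions in Eq. (3) say precisely that, for some vector $\mathbf s$,

$$\kappa\tilde{\mathbf b}=\delta D\mathbf s_+,\qquad\tilde{\boldsymbol\ell}=\delta D\mathbf s_-. \tag{6}$$

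Substituting Eq. (6) and multiplying by $(\delta D)^{-1}$ gives Eq. (4). So Eqs. (3) and (4) are equivalent under Eqs. (5) and (6).

*Part (a).* Lemma 3 gives regularity, $a_0=0$, and

$$\|\hat{\mathbf s}-\mathbf s\|_\infty\le\frac{2m^K\omega^2}{\delta\varepsilon^m}=\eta,\qquad\|\mathbf b\|_\infty\le2m^K\omega\le\eta.$$

Since $\boldsymbol\sigma\ge0$ sums to $m$, Eq. (5) gives $|x|\le R+m^KR\le 2m^KR$.

*Part (b).* Define $\tilde{\mathbf b},\tilde{\boldsymbol\ell}$ by Eq. (6), and then $r_1,r_2$ by Eq. (5) with $\theta=0$. Since $\|\tilde{\mathbf b}\|_\infty\le\delta\|\mathbf s\|_\infty$, we have $|r_1|,|r_2|\le R'\delta$. The pair $(\tilde{\mathbf b},\tilde{\boldsymbol\ell})$ is the unique solution of Eq. (3) at this tuning, so the estimate in part (a) applies to the given $\mathbf s$. □

**Proof of Theorem 1:**

Let $d=4k+4$. Set $y_{jj}=2-1/d$ for $j\le d$, set $y_{j+1,j}=2$ for $j<d$, and set all other entries to zero. The multipliers $a_j=(j-1)/d$ and $b_i=(d-i)/d$ give $z_{ji}=1$ on the support of $Y$. All slacks vanish except those of row 1 and column $d$, which equal 1 and have zero multipliers. By Lemma 1, this is the unique minimizer, and

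$$\hat w_{jj}=1-\frac1d,\qquad\hat w_{j+1,j}=1,\qquad\|\hat P\|_F^2+\|\hat Q\|_F^2\le4\sum_{j=0}^{d-1}\frac{j^2}{d^2}\le\frac{4d}3.$$

Expanding the square shows that the objective error of any $(P,Q)$ equals

$$\frac12\|P+Q-\hat W\|_F^2+\sum_j\big(\sqrt2\|\mathbf p^j\|-\langle\mathbf z^j,\mathbf p^j\rangle\big)+\sum_i\big(\sqrt2\|\mathbf q_i\|-\langle\mathbf z_i,\mathbf q_i\rangle\big), \tag{7}$$

where every summand is nonnegative.

Let $c_t(j)=*$ if $t<j\le d-t$, and $c_t(j)=j$ otherwise. We claim that after $t$ rounds the state at $(j,i)$ is determined by $(y_{ji},c_t(j),c_t(i))$. This is clear for $t=0$. If $c_{t+1}(j)=*$, both nonzero entries of row $j$ lie in columns of $c_t$-class $*$. So all such rows have the same multiset of states after $t$ rounds. The same holds for columns. Every other class of $c_{t+1}$ is a single index, and $c_{t+1}$ refines $c_t$. The claim follows by induction.

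Consequently, among indices of $c_k$-class $*$, the output has one value $(p,q)$ on the diagonal and one value $(p',q')$ on the subdiagonal. Put $e=p+q-1+1/d$ and $e'=p'+q'-1$. Let $\alpha=1/(4d)$, and choose $\beta\in[0,\alpha]$ with $(1-\alpha)^2+(1+\beta)^2=2$. Then $\beta-\alpha=-(\alpha^2+\beta^2)/2$.

Fix $j$ with $k+2\le j\le d-k-1$. By the Cauchy–Schwarz inequality, row $j$ contributes at least $-\alpha p+\beta p'$ to Eq. (7), and column $j$ contributes at least $-\alpha q+\beta q'$. Adding the squares at $(j,j)$ and $(j+1,j)$ gives at least

$$\frac{e^2+e'^2}2-\alpha\Big(1-\frac1d+e\Big)+\beta(1+e')\ge\frac\alpha d-\alpha^2-\beta^2\ge\frac1{8d^2}.$$

There are $d/2$ such indices $j$, and they use disjoint terms of Eq. (7). The error is thus at least $1/(16d)$. Dividing by $4d/3$ gives $3/(1024(k+1)^2)\ge1/(400(k+1)^2)$. □

**Proof of Theorem 2:**

Consider the recursion

$$s_1=x,\qquad s_{k+1}=3|s_k|-3=6(s_k)_+-3s_k-3. \tag{8}$$

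It has the form $\mathbf s=\mathbf h+x\mathbf g+T\mathbf s_+$, with $g_k=(-3)^{k-1}$, $t_{kj}=6(-3)^{k-j-1}$ for $k>j$, $h_1=0$ and $h_{k+1}=-3h_k-3$. Apply Lemma 4 with $\Lambda=6$, $R=8$ and $\eta=1/(100m)$. Then $\delta=m^{-O(m)}$.

Write $\mathbf e=\Delta\mathbf s_+$. Adding three times equation $k$ to equation $k+1$ shows that Eq. (4) with $\theta=0$ is equivalent to

$$x=s_1-e_1,\qquad|s_k|=1+\frac{s_{k+1}-e_{k+1}}3-e_k\quad(k<m). \tag{9}$$

Given $\mathcal A$, let $\chi_k=1$ for $k\in\mathcal A$ and $\chi_k=-1$ otherwise. On the box $\{\mathbf s:1/4\le\chi_ks_k\le7/4\text{ for all }k\}$, define a continuous map by

$$s_k\mapsto\chi_k\Big(1+\frac{s_{k+1}-e_{k+1}}3-e_k\Big)\quad(k<m),\qquad s_m\mapsto\chi_m.$$

Here $\|\mathbf e\|_\infty\le14\eta\le0.07$, and $7/12+(4/3)(0.07)<3/4$. So the map sends the box into itself. By Brouwer's theorem it has a fixed point, which solves Eq. (9) with $|x|\le2$.

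Lemma 4 now gives a regular tuning with $\chi_k\hat s_k\ge1/4-\eta>1/5$ for all $k$. Tasks outside $\mathcal A$ have positive slack. Tasks in $\mathcal A$ have

$$\|\hat{\mathbf q}_k\|=\lambda_2b_k>\frac{\lambda_2\delta\varepsilon^m}{5\kappa}\ge m^{-Cm}$$

for an absolute constant $C$.

The objective is continuous in $(Y,\lambda)$ and locally uniformly coercive. Since the minimizer is unique, all minimizers for nearby $(Y,\lambda)$ are close to it. The strict inequalities above therefore persist. So does the positive slack of row 0, which ensures regularity. □

**Proof of Theorem 3:**

(a) Take two regular tunings, ordered so that $\rho\le\rho'$. If $\lambda_2\le\lambda_2'$, Lemma 2 gives $\mathcal O(\lambda')\subseteq\mathcal O(\lambda)$. Otherwise $\lambda_1'=\lambda_2'/\rho'<\lambda_1$, and Lemma 2 gives $\mathcal S(\lambda)\subseteq\mathcal S(\lambda')$.

Now fix $|\mathcal S|=s$ and $|\mathcal O|=t$. Any two pairs with these sizes agree in at least one coordinate. If two of them have different outlier sets, then they share a feature set, and every other pair must have this feature set too. So either all pairs have the same $\mathcal S$ or all have the same $\mathcal O$. There are at most $\binom ds+\binom mt$ such pairs. Summing over $s$ and $t$ proves (a).

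(b) If task $i$ is an outlier, then $\lambda_2=\|\mathbf z_i\|\le B$. Cover $(0,B]$ by $\lceil B/\tau\rceil$ half-open intervals of length $\tau$. Take two $\tau$-separated tunings with $\rho\le\rho'$ and with $\lambda_2,\lambda_2'$ in the same interval. If $i\notin\mathcal O(\lambda)$, Lemma 2 gives $\|\hat{\mathbf q}_i(\lambda')\|<\tau$, so $i\notin\mathcal O(\lambda')$. Each interval therefore contributes a chain of sets, at most $m$ of which are nonempty. □

**Proof of Theorem 4:**

We reduce from PARTITION, which is NP-complete [8]: given positive integers $c_1,\dots,c_n$, decide whether $\sum_kc_k\chi_k=0$ for some $\boldsymbol\chi\in\{\pm1\}^n$. In this proof $m=4n+3$, and the final data set has $m+5$ tasks.

*The network.* Let $s_1,\dots,s_n$ follow Eq. (8), and define

$$\pi_k=(4s_k+1)_+-(4s_k-1)_+-1\in[-1,1],\qquad\Phi(x)=\Big|\sum_kc_k\pi_k\Big|+\sum_kc_k(1-|\pi_k|).$$

Let $\chi_k$ be the sign of $\pi_k$, chosen arbitrarily at zero. Then $|\chi_k-\pi_k|=1-|\pi_k|$, so $\Phi(x)\ge|\sum_kc_k\chi_k|$. Hence $\Phi\ge1$ on $\mathbb R$ if no partition exists. If $\boldsymbol\chi$ is a partition, the argument for Theorem 2 with $\mathbf e=\mathbf 0$ gives an $x$ with $|x|\le2$ and $\chi_ks_k\ge1/4$ for all $k\le n$. Then $\pi_k=\chi_k$ and $\Phi(x)=0$.

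List $m$ units in the following order: the $s_k$, the $4s_k\pm1$, the $\pi_k$, then $\sum_kc_k\pi_k$, then $1+\Phi$, and finally the constant 1. Using $|t|=2t_+-t$ and substituting, write them as $\mathbf s=\mathbf h+x\mathbf g+T\mathbf s_+$ with $T$ strictly lower triangular. The coefficients are integers of polynomial bit length. Let the integer $\Lambda\ge1$ be their largest absolute value, and put $L=(1+\Lambda)^m$.

Let $\mathbf s(x,\mathbf e)$ solve this triangular system with a vector $\mathbf e$ added to its right side. Induction on $k$ gives

$$\|\mathbf s(x,\mathbf 0)\|_\infty\le L(1+|x|),\qquad|s_k(x,\mathbf e)-s_k(x,\mathbf e')|\le L\max_{j\le k}|e_j-e_j'|. \tag{10}$$

*The data.* Apply Lemma 4 with

$$R=24\cdot2^{m+5}L,\qquad\eta=\frac1{1000L^2m^KR}.$$

Append to $Y$, block-diagonally, a $1\times4$ block and a $4\times1$ block with all entries equal to 2. The function $\Psi$ separates over the three blocks. The entries of $Z$ in the two new blocks are, respectively,

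$$z'=\min(2,\lambda_1/2,\lambda_2),\qquad z''=\min(2,\lambda_1,\lambda_2/2).$$

To check this with Lemma 1, write $z$ for the claimed value. Put the multiplier $2/z-1$ on the rows of the block if the $\lambda_1$ term attains the minimum, and on its columns otherwise.

Define four quantities

$$\zeta'=\frac{2z'-1}{R\delta},\qquad\zeta''=\frac{2z''-\mu}{R\delta},\qquad\zeta_k=\frac{\kappa\hat w_{0k}}{y_{0k}\delta\varepsilon^k}-1\quad(k=m-1,m).$$

Each is a rational affine function of one entry of $\hat W$. It is therefore the residual of a validation example whose feature vector is a multiple of a coordinate vector. We use these four examples. The whole construction takes polynomial time.

When $|r_1|,|r_2|\le R\delta$, Lemma 4(a) gives $a_0=0$, so $\hat w_{0k}=y_{0k}b_k/(1+b_k)$ and

$$\zeta_k=\frac{(\hat s_k)_+}{1+b_k}-1,\qquad0\le b_k\le\eta. \tag{11}$$

*A partition gives a small error.* Choose $|x|\le2$ with $\Phi(x)=0$. By Eq. (10), the map $\mathbf e\mapsto\Delta\,\mathbf s(x,\mathbf e)_+$ is a contraction with constant $8\eta L\le1/4$. Its fixed point gives a solution of Eq. (4) with $\theta=0$ and $\|\mathbf s\|_\infty\le4L$. This solution has $|s_k-1|\le32\eta L^2$ for $k=m-1,m$.

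Lemma 4(b) gives a tuning with $|r_1|,|r_2|\le12L\delta$ and $\|\hat{\mathbf s}-\mathbf s\|_\infty\le\eta$. At this tuning $2z'=\lambda_1$ and $2z''=\lambda_2$, so $|\zeta'|,|\zeta''|\le12L/R$. By Eq. (11), $|\zeta_k|\le32\eta L^2+2\eta\le1/R$. Hence

$$\mathrm{Err}(\lambda)\le4(12L/R)^2\le2^{-(m+5)}.$$

*A small error gives a partition.* Suppose $\mathrm{Err}(\lambda)<1/9$, so all four residuals are less than $1/3$ in absolute value. Since $R\delta\le1/10$, the first two imply $\lambda_1,\lambda_2>0.9$ and $z',z''<0.6$. Hence $2z'=\lambda_1$ and $2z''=\lambda_2$. It follows that $|\lambda_1-1|$ and $|\lambda_2-\mu|$ are less than $R\delta/3$, so $|r_1|,|r_2|\le R\delta$.

Take $(\mathbf s,x,\theta)$ from Lemma 4(a). Eq. (11) gives $|s_{m-1}-1|\le1/2$ and $|s_m-1|\le1/2$. The last line of Eq. (4) reads $s_m=1+(\Delta\mathbf s_+)_m+\theta$, so

$$|\theta|\le\tfrac12+8\eta\|\mathbf s\|_\infty.$$

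By Eq. (10),

$$\|\mathbf s\|_\infty\le L(1+|x|)+L\big(\tfrac12+16\eta\|\mathbf s\|_\infty\big).$$

Since $16\eta L\le1/2$ and $|x|\le2m^KR$, we obtain $\|\mathbf s\|_\infty\le5Lm^KR$. Therefore $8\eta\|\mathbf s\|_\infty\le1/(25L)$ and $|\theta|\le1$.

The first $m-1$ lines of Eq. (4) thus differ from the exact network by at most $1/(25L)+\varepsilon$. Eq. (10) gives

$$|s_{m-1}-1-\Phi(x)|\le\tfrac1{25}+L\varepsilon<\tfrac1{10}.$$

Hence $\Phi(x)<1$, and a partition exists. □
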